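# Strong mixing of non-Gaussian autoregressive random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask when a stable autoregression on $\mathbb Z^N$ with i.i.d. innovations is strongly mixing, uniformly in the sizes of the two sets of sites. For unilateral models, the maximal correlation between arbitrary sets decays exponentially with their distance if the innovation law has a uniform component and regular exponential or two-sided stretched-exponential tails. All log-concave densities are covered. The same holds for multilateral models under smoothness and tail conditions on the innovation density. Conversely, if the filter is not supported by a line, strong mixing forces a stretched-exponential moment, so it fails for Student and lognormal innovations. For such filters, in the unilateral case, this gives a necessary and sufficient condition among symmetric unimodal densities with regularly varying log-tail. We also extend the Gaussian mixing theorem to linear fields with a continuous nonvanishing transfer function, for a class of smooth densities satisfying a Poincaré inequality. Finally, every stable autoregression whose innovations have a uniform component and a moment of positive order satisfies Neaderhouser's weaker condition at an exponential rate.

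**Keywords** Autoregression · Frequency polygons · Maximal correlation · Mixing field · Random field

## 1 Introduction

This paper examines whether the standard model of spatial statistics, the lattice autoregression of Whittle (1954), satisfies the standard hypothesis of nonparametric spatial estimation, strong mixing.

Let $\{X_j\}$ be a strictly stationary random field on $\mathbb Z^N$. Write $X_S=(X_j)_{j\in S}$, let $|S|$ be the cardinality of $S$, and measure distances between sites in the maximum norm. For random elements $U$ and $V$, let $\alpha(U,V)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(U)$ and $A'\in\sigma(V)$. Let $\rho(U,V)$ be the largest correlation between square integrable functions of $U$ and of $V$. Since Tran (1990), it has been usual to assume that, for all finite $S$ and $T$,

$$\alpha(X_S,X_T)\le h(|S|,|T|)\,\varphi\{\operatorname{dist}(S,T)\},\qquad \varphi(r)\downarrow0. \tag{1}$$

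A common choice, due to Neaderhouser (1980), is

$$h(n,n')=\min(n,n'). \tag{2}$$

The field is *strongly mixing* if (1) holds with $h\equiv1$. Let $\alpha^*(r)$ and $\rho^*(r)$ be the suprema of $\alpha(X_S,X_T)$ and $\rho(X_S,X_T)$ over finite sets at distance at least $r$. Strong mixing means that $\alpha^*(r)\to0$, and this is equivalent to $\rho^*(r)\to0$ (Bradley 1993). The sets may be interlaced, so for $N=1$ the condition is stronger than mixing between past and future.

Carbon and Duchesne (2024) study the multivariate frequency polygon under (1). As an example of a strongly mixing field, their Remark 2 proposes

$$X_{s,t}=\phi_1X_{s-1,t}+\phi_2X_{s,t-1}-\phi_1\phi_2X_{s-1,t-1}+\varepsilon_{s,t},\qquad |\phi_1|,|\phi_2|<1, \tag{3}$$

on the grounds that its correlations decay geometrically. This settles the matter for Gaussian noise, since a Gaussian field with a continuous positive spectral density is strongly mixing (Kolmogorov and Rozanov 1960; Rosenblatt 1985).

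Much less is known for other innovations. For mixing between the past and the future of a time series, see Gorodetskii (1977), Pham and Tran (1985), Mokkadem (1988) and Heinrichs (2026). For linear fields, the bounds of Doukhan and Guyon (1991) and Doukhan (1994) require a regular innovation density and grow with the sizes of the sets. Peyre (2010) bounds $\rho^*$ for weakly coupled Gibbs fields. Hallin, Lu and Tran (2004) develop density estimation without mixing. We know of no earlier theorem that gives $h\equiv1$ for a general non-Gaussian spatial autoregression.

We show that the answer depends on the tails of the innovations. When $\phi_1\phi_2\ne0$, the field (3) is strongly mixing for every log-concave innovation density and for every density proportional to $\exp(-|x|^\gamma)$, $\gamma>0$. For Student innovations, with any number of degrees of freedom, $\alpha^*(r)$ takes its largest possible value $1/4$ at every distance. In all these cases (1)–(2) hold at an exponential rate. None of our results requires the autoregressive coefficients to be small.

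Section 2 states the assumptions and the theorems. Section 3 applies them to (3) and to the frequency polygon. Section 4 contains five lemmas, and Section 5 proves the theorems.

The letters $C$ and $c$ denote positive constants that depend only on the model and may change from line to line. We write $B_R=\{j:|j|\le R\}$, $e_j$ for the indicator of the site $j$, and $*$ for convolution on $\mathbb Z^N$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

## 2 Assumptions and main results

Let $\{\varepsilon_j\}$ be i.i.d. real variables with law $\mu$ and $E(\log^+|\varepsilon_0|)^N<\infty$. Put $\tau(x)=P(|\varepsilon_0|\ge x)$. Let $b$ be a real filter supported in $B_m$, $m\ge1$, whose Fourier transform has no zero on the torus. Its convolution inverse $a$ satisfies $|a(j)|\le Ce^{-c|j|}$. The field

$$X=a*\varepsilon,\qquad\text{which solves}\qquad b*X=\varepsilon, \tag{4}$$

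is called a *stable autoregression*.

We call it *unilateral* if $b(0)=1$, the rest of the support of $b$ lies in an open half-space $\{j:\omega\cdot j>0\}$, and $a$ is supported by the additive semigroup generated by the support of $b$. Causal time series and the field (3) are examples.

**Assumption 1** The law $\mu$ dominates a positive multiple of Lebesgue measure on some interval.

**Assumption 2** There is $d_0>0$ such that, for all $x\ge0$,
$$\mu[x+d_0,\infty)\le\tfrac12\mu[x,\infty),\qquad \mu(-\infty,-x-d_0]\le\tfrac12\mu(-\infty,-x].$$

**Assumption 3** There are $\lambda\geq1$ and a nonincreasing function $\ell:[0,\infty)\to(0,1]$ such that $\mu(dy)\ge\ell(|y|)\,dy$ and $\tau(\lambda x)\le\ell(x)^2$ for all large $x$.

**Assumption 4** The law $\mu$ has a density $e^{-W}$, where $W\in C^2$ has a bounded second derivative. For some $\gamma\in(0,1]$ and all $x,y$,
$$|W(x)-W(y)|\le C|x-y|^\gamma,\qquad W(x)\ge c|x|^\gamma-C.$$

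Assumption 2 holds for bounded laws and for log-concave densities, and it is preserved by finite mixtures. Assumptions 3 and 4 allow heavier tails. Assumptions 1–3 allow atoms.

**Theorem 1** *Let $X$ be a stable autoregression. Suppose that*

*(i) $X$ is unilateral, and either Assumptions 1 and 2 hold or Assumption 3 holds; or*

*(ii) Assumption 4 holds.*

*Then $\rho^*(r)\le Ce^{-cr}$. In particular, $X$ is strongly mixing at an exponential rate.*

The next theorem shows that a restriction on the tails is unavoidable.

**Theorem 2** *Let $X$ be a stable autoregression.*

*(i) Either $\rho^*(r)\le Ce^{-cr}$, or $\rho^*(r)=1$ and $\alpha^*(r)=1/4$ for every $r\geq1$.*

*(ii) Suppose that $b*u$ is nonzero at three or more sites for every finitely supported $u\ne0$. If $X$ is strongly mixing, then $E\exp(|\varepsilon_0|^\gamma)<\infty$ for some $\gamma>0$.*

The hypothesis on $b$ in (ii) holds whenever the support of $b$ is not contained in a line. Indeed, the convex hull of the support of $b*u$ is the Minkowski sum of those of $b$ and $u$.

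**Corollary 1** *Let $X$ be a stable unilateral autoregression whose filter is not supported by a line. Suppose that $\mu$ has a positive, symmetric, unimodal density and that $-\log\tau$ is regularly varying at infinity with index $\gamma\ge0$. Then $X$ is strongly mixing if and only if $\gamma>0$.*

**Remark 1** Assumption 1 cannot be dropped from Theorem 1, as the Bernoulli autoregression of Andrews (1984) shows. Light tails are not sufficient either. Take $y_k>4k\,y_{k-1}>0$, and let $\mu$ be any mixture, with positive weights, of the uniform laws on $[-4y_k,4y_k]$. This law is symmetric and unimodal, and its tails can be made lighter than Gaussian. However, $\tau(y_k/k)\le2\tau(y_k)$, which contradicts inequality (9) below. Under the hypothesis on $b$ in Theorem 2(ii), the field is therefore not strongly mixing.

For smooth innovations, the autoregressive structure can be dispensed with.

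**Assumption 5** The law $\mu$ is centered and has a density $e^{-W}$ with $W\in C^\infty$ and $W''\le\kappa+\frac12W'^2$ for some $\kappa\ge0$. It satisfies a Poincaré inequality $\operatorname{var}_\mu f\le C\int f'^2\,d\mu$.

**Theorem 3** *Suppose that Assumption 5 holds. Let $X=a*\varepsilon$, where $a$ is any real square summable filter whose Fourier transform $\hat a$ is continuous and has no zero. Let $\mathcal E(r)$ be the uniform distance from $\hat a$ to the trigonometric polynomials with frequencies $|j|<r/2$. Then*
$$\rho^*(r)\le C_\mu\,\frac{\mathcal E(r)}{\min|\hat a|}\longrightarrow0,$$
*where $C_\mu$ depends only on $\mu$.*

**Example 1** The density proportional to $\exp\{-(1+x^2)^{\gamma/2}\}$ satisfies Assumption 4 if $0<\gamma\le1$ and Assumption 5 if $\gamma\ge1$. For a stable autoregression $\mathcal E(r)\le Ce^{-cr}$. Hence every stable autoregression with these innovations is exponentially strongly mixing. The exponent in Theorem 2(ii) therefore cannot be bounded below, whatever the filter.

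The last theorem covers heavy tails, at the price of the factor (2).

**Theorem 4** *Let $X$ be a stable autoregression. Suppose that Assumption 1 holds and that $E|\varepsilon_0|^s<\infty$ for some $s>0$. Then, for disjoint finite sets $S$ and $T$, the total variation distance between the law of $(X_S,X_T)$ and the product of its two marginals is at most*
$$C\min(|S|,|T|)\,e^{-c\operatorname{dist}(S,T)}.$$
*In particular, (1)–(2) hold with $\varphi(r)=Ce^{-cr}$.*

**Remark 2** These results do not characterize strong mixing for every innovation law. In particular, our proofs of strong mixing for multilateral models require a smooth density.

## 3 Applications

### 3.1 The doubly geometric autoregression

In (3) we have $a(j)=\phi_1^{j_1}\phi_2^{j_2}$ on the positive quadrant, so the model is stable and unilateral. If $\phi_1\phi_2\ne0$, its filter is not supported by a line. Theorems 1, 2 and 4 then give the following table, in which every positive answer comes with an exponential rate.

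| Innovations | Strongly mixing | Conditions (1)–(2) |
|---|---|---|
| Log-concave density (uniform, exponential, Laplace, Gumbel) | yes | yes |
| Finite mixture of these, with or without finitely many atoms | yes | yes |
| Density proportional to $\exp(-\lvert x\rvert^\gamma)$, $\gamma>0$ | yes | yes |
| Student, Pareto, lognormal | no | yes |

Thus Remark 2 of Carbon and Duchesne (2024) is true for many non-Gaussian noises, but not for all noises of finite variance. The mixing hypotheses of their theorems only need (1)–(2) at a polynomial rate, and these hold in every row.

### 3.2 The frequency polygon

Let $Y_j=\Psi(X_{j+s_1},\dots,X_{j+s_p})\in\mathbb R^d$, for a measurable $\Psi$ and fixed lags. This includes ARMA fields and vectors of neighboring values. The bounds of Theorems 1, 3 and 4 pass to $Y$, up to a constant factor and a fixed shift of the distance.

Suppose that $Y_0$ has a density $f$ and that $Y$ is observed on an arbitrary set of $n$ sites. The linear blend frequency polygon with cell widths $w_1,\dots,w_d$ has the form
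$$\hat f(x)=(nw_1\cdots w_d)^{-1}\sum_jK_x(Y_j),\qquad0\le K_x\le1.$$
Under the hypotheses of Theorem 1, $\sum_j\rho(Y_0,Y_j)<\infty$. Since $\operatorname{var}K_x(Y_0)\le EK_x(Y_0)$,
$$\operatorname{var}\hat f(x)\le\frac{C\,E\hat f(x)}{nw_1\cdots w_d},\qquad\int\operatorname{var}\hat f(x)\,dx\le\frac C{nw_1\cdots w_d}.$$

The bias does not involve the dependence. When its integrated square has the usual order $\sum_iw_i^4$ (Scott 2015), widths of order $n^{-1/(4+d)}$ give an integrated mean squared error $O(n^{-4/(4+d)})$. No joint density of $(Y_i,Y_j)$ is needed. This matters for vectors of neighboring values, because overlapping vectors have no joint density.

## 4 Preliminary lemmas

The first lemma is the argument of Bradley (1993).

**Lemma 1** *For the fields of Section 2, $\arcsin\rho^*(r)\le2\pi\alpha^*(r)$ and $\alpha^*(r)\le\rho^*(r)/4$.*

**Proof** The second inequality follows by taking indicators. For the first, let $f(X_S)$ and $g(X_T)$ be standardized, with correlation $\varrho$ and $\operatorname{dist}(S,T)\ge r$. Both are $L^2$ limits of functions of finitely many innovations, so widely separated translates of the pair are asymptotically independent.

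If the separation grows fast enough with $n$, the normalized sums of $n$ translates converge in law to a Gaussian pair with correlation $\varrho$. The two sums depend on sets at distance at least $r$, and the probability that both are positive tends to $1/4+(\arcsin\varrho)/(2\pi)$. □

In Lemmas 2–4, $X$ is a stable autoregression. For a finite set $B$, put
$$B^+=B+B_m,\qquad\partial B=(B+B_{2m})\setminus B,\qquad P_B=E(\,\cdot\mid X_{B^c}).$$
Let $V_B=\{b*u:\operatorname{supp}u\subset B\}\subset\mathbb R^{B^+}$. Since $a*b*u=u$, this space has dimension $|B|$. Let $v_j$ be the orthogonal projection of $e_j$ on $V_B^\perp$, and put $Z_B=\sum_{j\in B^+}\varepsilon_jv_j$.

**Lemma 2** *The vector $Z_B$ is a function of $X_{\partial B}$. If $F$ is a function of $X_S$, then $P_BF$ is a function of $X_{(S\cup\partial B)\setminus B}$. If $\operatorname{dist}(B,B')>2m$, then $P_B$ and $P_{B'}$ commute.*

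**Proof** On $B^+$ we have $\varepsilon=b*(X1_B)+b*(X1_{\partial B})$. This proves the first assertion and shows that $X_B$ is a function of $(\varepsilon_{B^+},X_{\partial B})$.

Let $\varepsilon^\circ$ equal $Z_B$ on $B^+$ and $\varepsilon$ elsewhere. It is a function of $X_{B^c}$. Conversely, $\varepsilon-\varepsilon^\circ\in V_B$, so $a*\varepsilon^\circ=X$ outside $B$. Hence $\sigma(X_{B^c})=\sigma(\varepsilon^\circ)$. By independence, the conditional law of $\varepsilon_{B^+}$ given $X_{B^c}$ depends only on $Z_B$. The conditional law of $X_B$ therefore depends only on $X_{\partial B}$, which proves the second assertion.

If $\operatorname{dist}(B,B')>2m$, it follows that $P_BP_{B'}F$ is a function of $X_{(B\cup B')^c}$. It then equals $P_{B\cup B'}F$, which is symmetric in $B$ and $B'$. □

The next lemma turns a Poincaré inequality into a bound that does not involve the sizes of the sets. Its proof is the detectability lemma of Aharonov et al. (2011), in the form given by Anshu, Arad and Vidick (2016), followed by the propagation argument of the first paper.

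**Lemma 3** *Fix an integer $R$ and write $P_k=P_{k+B_R}$. Suppose that, for some $K<\infty$ and all centered square integrable functions $F$ of $X$,*
$$\|F\|^2\le K\sum_{k\in\mathbb Z^N}\|F-P_kF\|^2. \tag{5}$$
*Then $\rho^*(r)$ decays exponentially.*

**Proof** Put $L=2R+2m+1$. By Lemma 2, $P_k$ and $P_{k'}$ commute unless $|k-k'|<L$. Each projection thus fails to commute with at most $g=(2L)^N$ others. Divide $\mathbb Z^N$ into its $M=L^N$ residue classes modulo $L$.

Let $F$ be a centered function of $X_S$, with $S$ finite. Within one class, only the projections whose blocks meet $S$ need to be applied, because the others commute with them and fix $F$. The result depends on sites within distance $L$ of $S$. Let $DF$ be the result of applying the $M$ classes in succession.

We can write $DF=P_{k_n}\cdots P_{k_1}F$, where $k_1,\dots,k_n$ lists a large cube class by class, and $P_kDF=DF$ for every $k$ outside the list. Put $F_0=F$, $F_t=P_{k_t}F_{t-1}$ and $d_t=\|F_t-F_{t-1}\|$. Then $\sum_td_t^2=\|F\|^2-\|DF\|^2$.

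The quantity $\|(I-P_{k_s})F_t\|$ vanishes at $t=s$. At a later step $t$, it does not increase if $P_{k_t}$ commutes with $P_{k_s}$, and otherwise it increases by at most $d_t$. The Cauchy–Schwarz inequality gives
$$\sum_k\|(I-P_k)DF\|^2\le g^2(\|F\|^2-\|DF\|^2).$$
Applying (5) to $DF$, we get $\|DF\|\le\vartheta\|F\|$, where $\vartheta^2=Kg^2/(1+Kg^2)<1$.

Let $G$ be a function of $X_T$ and suppose that $iML<\operatorname{dist}(S,T)$. All the blocks needed to compute $D^iF$ miss $T$, so their projections fix $G$. Hence $|\langle F,G\rangle|=|\langle D^iF,G\rangle|\le\vartheta^i\|F\|\|G\|$. □

We now isolate a smooth part of $\mu$. When we work under Assumption 1, let $\nu$ be the uniform density on a closed interval as in that assumption. When we work under Assumption 3, let $\nu(y)$ be proportional to $\ell(|y|)$. In both cases $\mu\ge q\nu$ for some $q>0$. We can therefore mark each site with probability $q$, in such a way that the pairs (innovation, mark) are i.i.d. and the innovation at a marked site has density $\nu$.

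Call a site $j$ *$R$-transferable* if $e_j-t_j=b*u_j$, where $t_j$ and $u_j$ are supported in $j+B_R$, the vector $t_j$ vanishes at unmarked sites, and $|t_j|_\infty\le1$. A shift of $\varepsilon_j$ can then be replaced by shifts of nearby marked innovations, with the same effect on $X$ outside $j+B_R$.

**Lemma 4** *A given site fails to be $R$-transferable with probability at most $Ce^{-cR}$.*

**Proof** We may take $R$ large. Let $B=B_{\lfloor R/2\rfloor-m}$, so that $B^+\subset j+B_R$ for all $j\in B^+$. For each $\Gamma\subset B^+$, choose $\mathcal B(\Gamma)\subset\Gamma$ indexing a basis of maximal volume of $\operatorname{span}\{v_i:i\in\Gamma\}$. By Cramer's rule, every $v_j$ with $j\in\Gamma$ has coordinates in $[-1,1]$ in this basis.

Let $\Gamma$ be the set of marked sites in $B^+$, for an arbitrary marking probability $q'>0$. If $j\notin\mathcal B(\Gamma\cup\{j\})$, then $j$ is $R$-transferable. Moreover,
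$$q'\sum_{j\in B^+}P\{j\in\mathcal B(\Gamma\cup\{j\})\}=E|\mathcal B(\Gamma)|\le|B^+|-|B|\le C|B^+|/R.$$
By translation invariance, the failure probability is at most $C/(q'R)$.

A marking with probability $q$ can be coupled to contain $k$ independent markings with probability $q/k$. Its failure probability is thus at most $\{Ck/(qR)\}^k$. Take $k=\lfloor qR/(2C)\rfloor$. □

**Lemma 5** *Suppose that Assumptions 1 and 2 hold, or that Assumption 3 holds. Let $\xi$ have $n$ i.i.d. coordinates with density $\nu$, independent of $\varepsilon_0$. There is a constant $p$ such that, for $\theta\in\mathbb R^n$ with $|\theta|_\infty\le\delta\le(2n)^{-p}$,*
$$\rho(\varepsilon_0,\ \xi+\varepsilon_0\theta)\le Cn^{1/2}\delta^{1/6}.$$

**Proof** Under Assumption 3, $\ell(2\lambda x)\le\tau(\lambda x)\le\ell(x)^2$ for large $x$. By iteration there is $x_0$, with $\ell(x_0)\le1/2$, such that
$$\tau\{(2\lambda)^ix\}\le\ell(x)^{2^i},\qquad x\ge x_0,\ i\ge1. \tag{6}$$
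In particular $\tau(x)\le C/x$. This last bound also holds under Assumption 2.

Put $L=\delta^{-2/3}$, which is large if $p$ is large. Define
$$k(x,y)=\prod_j\nu(y_j-\theta_jx),\qquad\bar k(y)=\int k(x,y)\,\mu(dx),\qquad k_0(y)=\prod_j\inf_{|t|\le\delta L}\nu(y_j-t).$$
As $\nu$ is bounded and unimodal, $\int k_0\ge1-Cn\delta^{1/3}$. Also $k(x,\cdot)\ge k_0$ for $|x|\le L$, so that $\bar k\ge k_0/2$.

Let $\int f\,d\mu=0$ and $\int f^2d\mu=\int g^2\bar k=1$. We must bound $\iint f(x)g(y)k(x,y)\,\mu(dx)\,dy$. Write
$$k=k_0(y)1_{\{|x|\le L\}}+k_1+k_2.$$
Here $k_2$, chosen below, vanishes for $|x|\le L$, satisfies $0\le k_2\le k$, and has $\int k_2(x,y)\,dy\ge1-Cn\delta^{1/3}$ for $|x|>L$.

Since $f$ is centered, the first term contributes at most $2\tau(L)^{1/2}\le C\delta^{1/3}$. We have $0\le k_1\le k$ and $\int k_1(x,y)\,dy\le Cn\delta^{1/3}$ for all $x$. By the Cauchy–Schwarz inequality, $k_1$ contributes at most $Cn^{1/2}\delta^{1/6}$. It remains to treat $k_2$.

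*Under Assumptions 1 and 2,* take $k_2=k_0(y-x\theta)1_{\{|x|>L\}}$. For fixed $y$, the function $k(\cdot,y)$ is constant on a closed interval $I$ and zero elsewhere. If $k_2(x,y)>0$, then $[x-L,x+L]\subset I$. Let $x_*$ be the infimum of such $x>L$, if there are any. By Assumption 2,
$$\mu[x_*,\infty)\le C2^{-L/d_0}\mu[x_*-L,x_*]\le C2^{-L/d_0}\mu(I).$$
The negative half-line is treated in the same way. Hence $\int k_2(x,y)\,\mu(dx)\le C2^{-L/d_0}\bar k(y)$. By the Cauchy–Schwarz inequality, $k_2$ contributes at most $C2^{-L/(2d_0)}\le C\delta^{1/6}$.

*Under Assumption 3,* let $k_2$ be the restriction of $k$ to the set where $|x|>L$ and $|y-x\theta|_\infty\le\delta^{1/3}|x|$. For $|x|>L$, the mass lost is at most $n\tau(\delta^{-1/3})/q\le Cn\delta^{1/3}$. On this set $|y|_\infty\le2\delta^{1/3}|x|$, so the bound $\bar k\ge k_0/2$ gives
$$k_2(x,y)\le2\,\ell(3\delta^{1/3}|x|)^{-n}\,\bar k(y).$$
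Take $i=\lceil\log_2(4n)\rceil$. If $p$ is large, then $(2\lambda)^i\le\delta^{-1/3}/3$, and (6) yields $\tau(|x|)\le\ell(3\delta^{1/3}|x|)^{4n}$ for $|x|>L$. Since $P\{\tau(|\varepsilon_0|)\le t\}\le t$, the contribution of $k_2$ is at most
$$2\left[E\,\tau(|\varepsilon_0|)^{-1/2}1_{\{|\varepsilon_0|>L\}}\right]^{1/2}\le C\tau(L)^{1/4}\le C\delta^{1/6}.\qquad\square$$

## 5 Proofs

**Proof of Theorem 1** We verify (5). Resampling one innovation changes $X$ at infinitely many sites, and the idea is to cancel the distant effect by small shifts of other innovations.

Let $R$ be a large integer and put
$$\theta^0=e_0-b*(a1_{B_R})=b*(a1_{B_R^c}). \tag{7}$$
This vector is supported in $\{R-m<|j|\le R+m\}$, and $|\theta^0|_\infty\le Ce^{-cR}$.

In both cases we shall choose a set $A\subset B_{3R}\setminus\{0\}$ and a vector $\theta\in\mathbb R^A$, depending at most on the marks in $A$, such that $e_0-\theta\in V_{B_{3R}}$. Put $A_0=A\cup\{0\}$. Let $Z$ consist of $\varepsilon_A+\varepsilon_0\theta$ and the marks in $A$. Let $\Pi_0$ be the conditional expectation given $Z$ and all innovations and marks outside $A_0$, and let $\Pi_k$ be its translate by $k$.

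The conditioning variables determine $\varepsilon-\varepsilon_0(e_0-\theta)$, whose convolution with $a$ equals $X$ outside $B_{3R}$. Consequently
$$\|F-\Pi_kF\|\le\|F-P_{k+B_{3R}}F\|. \tag{8}$$
By Lemma 3, it suffices to prove (5) with $\Pi_k$ in place of $P_k$.

*(i)* The vector $\theta^0$ is supported by the semigroup generated by $\operatorname{supp}b$, on which $\omega\cdot j\ge c|j|$. For a small constant $c_1$, the set $A=\operatorname{supp}\theta^0+B_{c_1R}$ therefore lies in $\{\omega\cdot j>0\}$.

If every site of $\operatorname{supp}\theta^0$ is $c_1R$-transferable, take $\theta=\sum_j\theta^0_jt_j$. This vector is supported on marked sites and satisfies $|\theta|_\infty\le CR^Ne^{-cR}$. Otherwise take $\theta=\theta^0$; by Lemma 4 this happens with probability at most $CR^Ne^{-cR}$. The marks in $A$ are independent of $\varepsilon_0$. Conditioning on them and using Lemma 5, we obtain
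$$\eta:=\rho(\varepsilon_0,Z)\le Ce^{-cR}.$$
Fix $R$ so large that $\eta|A_0|\le1/2$.

Order $\mathbb Z^N$ by the value of $\omega\cdot j$, breaking ties lexicographically, and denote this order by $\prec$. Let $F$ be a centered square integrable function of the innovations. Grouping the terms of its Hoeffding decomposition by their largest site gives an orthogonal sum $F=\sum_kF_k$. Here $F_k$ depends only on the $\varepsilon_j$ with $j\preceq k$, and it has mean zero in $\varepsilon_k$.

In particular, $F_k$ does not involve the sites of $k+A$. Conditioning on the variables outside $k+A_0$ shows that $G_k=\Pi_kF_k$ satisfies $\|G_k\|\le\eta\|F_k\|$.

The function $G_k$ involves only the sites $j\prec k$ and the sites of $k+A_0$, and its integral over the variables in $k+A_0$ is zero. If $k\prec k'$ and $k+A_0$ is disjoint from $k'+A_0$, then $G_k$ does not involve $k'+A_0$, so $\langle G_k,G_{k'}\rangle=0$. For each $k$, at most $|A_0|^2$ translates of $A_0$ meet $k+A_0$. Thus
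$$\Big\|\sum_kG_k\Big\|\le|A_0|\,\eta\,\|F\|\le\tfrac12\|F\|.$$
It follows that
$$\|F\|^2=\sum_k\langle F-\Pi_kF,F_k\rangle+\Big\langle F,\sum_kG_k\Big\rangle\le\Big(\sum_k\|F-\Pi_kF\|^2\Big)^{1/2}\|F\|+\tfrac12\|F\|^2.$$
This is (5) with $K=4$. A related use of an ordering to absorb a small error appears in Martinelli and Toninelli (2019).

*(ii)* We use no marks and take $\theta=\theta^0$ and $A=\operatorname{supp}\theta^0$. Put $\delta=|\theta|_\infty$. We obtain the Poincaré inequality from a contraction of Dobrushin's type; compare Wu (2006).

Given $Z=z$, the law $\pi_z$ of $\varepsilon_0$ has density proportional to
$$\exp\Big[-W(x)-\sum_{j\in A}\{W(z_j-\theta_jx)-W(z_j)\}\Big].$$
The sum is at most $C|A|\delta^\gamma|x|^\gamma$ in absolute value. Hence $\int x^2\,\pi_z(dx)\le C$, uniformly in $z$ and in large $R$.

Let $F$ be a bounded $C^1$ function of finitely many innovations, with bounded derivatives. Put $l_j(F)=\sup|\partial_jF|$, $[F]=\sum_jl_j(F)$ and $\sigma=\sum_{j\in A_0}l_j(F)$. Omitting the other variables, we have $\Pi_0F=\int F(x,z-x\theta)\,\pi_z(dx)$ at $z=\varepsilon_A+\varepsilon_0\theta$. For $j\in A$,
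$$\partial_j\Pi_0F=\Pi_0\partial_jF-\operatorname{cov}_{\pi_z}\{F(x,z-x\theta),\,W'(z_j-\theta_jx)\}.$$
The two functions of $x$ in the covariance have Lipschitz constants at most $\sigma$ and $C\delta$. Hence $l_j(\Pi_0F)\le l_j(F)+C\delta\sigma$. Also $\partial_0\Pi_0F=\sum_{j\in A}\theta_j\partial_j\Pi_0F$, so $l_0(\Pi_0F)\le C\delta\sigma$. The other $l_j$ do not increase. In short, $\Pi_0$ erases $l_0$ and adds errors whose sum is at most $\eta\sigma$, where now $\eta=C|A_0|\delta$.

Divide $\mathbb Z^N$ into its $M\le CR^N$ residue classes modulo $2(R+m)+1$. Within a class the sets $k+A_0$ are disjoint, so the $\Pi_k$ commute. Let $Q_i$ be their product over class $i$, and put $D=Q_M\cdots Q_1$. Under $D$ each $l_j$ is erased once. For large $R$, therefore,
$$[DF]\le\{(1+\eta)^M-1\}[F]\le\tfrac12[F],$$
and the same holds for the adjoint $D^*$.

By the Efron–Stein inequality, $\operatorname{var}F\le C[F]^2$. Thus $\|(D^*D)^nF\|=O(4^{-n})$ for a dense set of centered $F$. The spectral theorem then gives $\|DF\|\le\frac12\|F\|$ for all centered $F$. Finally,
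$$\tfrac12\|F\|\le\|F-DF\|\le\sum_{i=1}^M\|F-Q_iF\|\le\Big(M\sum_k\|F-\Pi_kF\|^2\Big)^{1/2},$$
which is (5). □

**Proof of Theorem 2** *(i)* Let $F$ and $G$ be centered functions of $X_S$ and $X_T$, where $\operatorname{dist}(S,T)\ge r+r'+2m$. Put $B=\{j:\operatorname{dist}(j,S)<r\}$. By Lemma 2, $P_BF$ is a function of $X_{\partial B}$, so $\|P_BF\|\le\rho^*(r)\|F\|$. Since $\langle F,G\rangle=\langle P_BF,G\rangle$ and $\operatorname{dist}(\partial B,T)\ge r'$,
$$\rho^*(r+r'+2m)\le\rho^*(r)\rho^*(r').$$
Hence $\rho^*$ either decays exponentially or is identically one. In the second case $\alpha^*\equiv1/4$ by Lemma 1.

*(ii)* The variable $\varepsilon_0$ is a function of $X_{B_m}$. By Lemmas 1 and 2, we can fix a cube $B$ such that $\rho(\varepsilon_0,Z_B)\le1/8$. The hypothesis on $b$ implies that $v_0\ne0$ and that no other $v_j$ is a multiple of $v_0$. Rescale the Euclidean norm so that $|v_0|=1$.

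Write $Z_B=\varepsilon_0v_0+\zeta$, where $\zeta$ is independent of $\varepsilon_0$. Choose $K\ge1$ with $P(|\zeta|\le K)\ge1/2$, and put $Y=K+|\zeta|$. Consider the events
$$\Omega_y=\{|\varepsilon_0|\ge y\},\qquad\Omega'_y=\{|Z_B-tv_0|\le K\text{ for some }|t|\ge y\}.$$
We have $P(\Omega_y\cap\Omega_y')\ge\tau(y)/2$ and $P(\Omega_y')\to0$. For large $y$, the covariance of the two indicators is thus at least $\tau(y)/4$. It is also at most $\frac18\{\tau(y)P(\Omega'_y)\}^{1/2}$. Hence $\tau(y)\le P(\Omega'_y)/4$.

On $\Omega'_y$ we have $|\varepsilon_0|\ge y-Y$, and the component of $\zeta$ orthogonal to $v_0$ has norm at most $K$. If in addition $Y>y/2$, some $\varepsilon_j$ with $j\ne0$ has modulus at least a constant times $y$. As $v_j$ is not a multiple of $v_0$, a second innovation of that order is needed to cancel its orthogonal component. So there are constants $C$, $y_1$ and $c\in(0,1/2]$, fixed from now on, such that
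$$\tau(y)\le\tfrac14E\big[\tau(y-Y)1_{\{Y\le y/2\}}\big]+C\tau(cy)^2,\qquad y\ge y_1, \tag{9}$$
and $P(Y>s)\le C\tau(cs)$ for $s\ge2K$.

Choose $\gamma\in(0,1/4]$ with $c^\gamma\ge1/2$, and let $\beta>0$ be small. Take $y_2\ge\max(y_1,2K)$ with $\tau(y_2)\le\beta/e$. Put
$$y_0=y_2/c,\qquad\psi(y)=\beta\exp\{-(y/y_0)^\gamma\}.$$
Then $\tau\le\psi$ on $[y_2,y_0]$. We extend this inequality in steps of length $K$.

Let $y>y_0$ and suppose that $\tau\le\psi$ on $[y_2,y-K]$. Put $V=(Y/y_0)^\gamma1_{\{Y\le y/2\}}$. The induction hypothesis gives $P(V>v)\le C\beta e^{-v/2}$ for $v\ge1$. Hence $Ee^{V/4}\le2$ if $\beta$ is small enough, independently of $y$.

For $s\le y/2$ we have $y^\gamma-(y-s)^\gamma\le\gamma s^\gamma$. Since $Y\ge K$, it follows that $\tau(y-Y)\le\psi(y)e^{V/4}$ on $\{Y\le y/2\}$. Also $\tau(cy)^2\le\psi(cy)^2\le\beta\psi(y)$. By (9),
$$\tau(y)\le(\tfrac12+C\beta)\psi(y)\le\psi(y).$$
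Thus $\tau\le\psi$ on $[y_2,\infty)$, and $E\exp(|\varepsilon_0|^{\gamma/2})<\infty$. □

**Proof of Corollary 1** If $\gamma=0$, then $-\log\tau(x)=x^{o(1)}$, and Theorem 2(ii) excludes strong mixing.

Let $\gamma>0$ and let $p$ be the density. For large $x$ we have $2xp(x)\ge\tau(x)-\tau(2x)\ge\tau(x)/2$, and hence $p(x)\ge\tau(x)^2$. If $\lambda^\gamma>4$, then $\tau(\lambda x)\le\tau(x)^4\le p(x)^2$ for large $x$. Assumption 3 holds with $\ell=\min(p,1)$, and Theorem 1(i) applies. □

**Proof of Theorem 3** It suffices to bound the correlation of $F=f(X_S)$ and $G=g(X_T)$, where $\operatorname{dist}(S,T)\ge r$ and $f,g$ are smooth and bounded with bounded gradients. The Fejér means of $\hat a$ converge uniformly, and the corresponding fields converge in $L^2$ at each site. We may therefore suppose that $a$ has finite support, so that only finitely many innovations are involved. We may also suppose that $F$ and $G$ are centered and that $\delta=\mathcal E(r)/\min|\hat a|\le1/2$.

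Split the sites involved into $J=\{j:\operatorname{dist}(j,S)<r/2\}$ and its complement $J'$. The gradient of $G$ with respect to $\varepsilon$ lies in the space of vectors $x$ of the form $x_j=\sum_{t\in T}a(t-j)y_t$. By Parseval's identity, such vectors satisfy
$$|x|_2\ge\min|\hat a|\,|y|_2,\qquad|x_J|_2\le\mathcal E(r)|y|_2.$$
The second bound holds because $J$ is at distance at least $r/2$ from $T$. Hence $|x_J|_2\le2\delta|x_{J'}|_2$ on this space. There is thus a constant matrix $\Delta$, of norm at most $2\delta$, such that $\nabla_JG=\Delta\nabla_{J'}G$.

Put $\partial_j^*=-\partial_j+W'(\varepsilon_j)$, $\mathcal L_J=\sum_{j\in J}\partial_j^*\partial_j$ and $\mathcal L=\mathcal L_J+\mathcal L_{J'}$. We use three standard facts (Bakry, Gentil and Ledoux 2014). These are commuting nonnegative self-adjoint operators. The space $C_c^\infty$ is a core for $\mathcal L$. By tensorization of the Poincaré inequality, $\mathcal L\ge c$ on centered functions, with $c$ depending only on $\mu$. In particular,
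$$\langle F,G\rangle=\langle\mathcal L_J\mathcal L^{-1}F,G\rangle+\langle F,\mathcal L_{J'}\mathcal L^{-1}G\rangle. \tag{10}$$

For a smooth compactly supported function $w$ of one variable, integration by parts gives $EW'^2w^2=EW''w^2+2EW'ww'$. With Assumption 5 this yields $EW'^2w^2\le4\kappa Ew^2+16Ew'^2$, and hence
$$EW''w^2\le3\kappa Ew^2+8Ew'^2.$$

Now let $u\in C_c^\infty$ and $(w_i)_{i\in J'}=\Delta^{\mathsf T}\nabla_Ju$. Then $\langle\mathcal L_Ju,G\rangle=\langle\sum_i\partial_i^*w_i,G\rangle$. The commutator $\partial_i\partial_k^*-\partial_k^*\partial_i$ equals $W''(\varepsilon_i)$ if $i=k$ and vanishes otherwise. Therefore
$$\begin{aligned}
\Big\|\sum_{i\in J'}\partial_i^*w_i\Big\|^2&=\sum_{i,k\in J'}\langle\partial_kw_i,\partial_iw_k\rangle+\sum_{i\in J'}EW''(\varepsilon_i)w_i^2\\
&\le9\sum_{i,k\in J'}\|\partial_kw_i\|^2+3\kappa\sum_{i\in J'}\|w_i\|^2\\
&\le4\delta^2\big\{9\langle\mathcal L_Ju,\mathcal L_{J'}u\rangle+3\kappa\langle u,\mathcal Lu\rangle\big\}\le C_\mu\delta^2\|\mathcal Lu\|^2.
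\end{aligned}$$
Thus $|\langle\mathcal L_Ju,G\rangle|\le C_\mu\delta\|\mathcal Lu\|\|G\|$, and this extends from the core to $u=\mathcal L^{-1}F$. The first term of (10) is therefore at most $C_\mu\delta\|F\|\|G\|$. The second is treated in the same way, since $J'$ is at distance at least $r/2$ from $S$. □

**Proof of Theorem 4** As in Gorodetskii (1977) and Doukhan and Guyon (1991), we absorb a distant influence by a small change of variables. Lemma 4 lets us do so at marked sites only.

We may suppose that $|S|\le|T|$, that $s\le1$ and that $r=\operatorname{dist}(S,T)$ is large. Put $D_t=\{j:\operatorname{dist}(j,S)\le tr\}$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Let $\tilde\varepsilon$ equal $\varepsilon'$ on $D_{1/2}$ and $\varepsilon$ elsewhere, and attach marks to $\tilde\varepsilon$. Put $X'=a*\varepsilon'$ and $\tilde X=a*\tilde\varepsilon$.

Define $X^*$ to be $X'$ on $D_{1/4}$, $\tilde X$ on $D_{3/4}\setminus D_{1/4}$, and $X$ elsewhere. The difference $z=b*X^*-\tilde\varepsilon$ is supported by the set $I$ of sites whose distance to $S$ is within $m$ of $r/4$ or of $3r/4$. We have $|I|\le C|S|r^N$. The identities
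$$X'-\tilde X=a*\{(\varepsilon'-\varepsilon)1_{D_{1/2}^c}\},\qquad X-\tilde X=a*\{(\varepsilon-\varepsilon')1_{D_{1/2}}\}$$
show that $z_j=\sum_ic_{ji}(\varepsilon_i-\varepsilon_i')$, with $|c_{ji}|\le Ce^{-cr}e^{-c|i-j|}$.

By Lemma 4, all sites of $I$ are $(r/8)$-transferable, except on an event of probability at most $C|S|e^{-cr}$. On that event put $\hat z=z$. Otherwise put $\hat z=\sum_{j\in I}z_jt_j$. The corresponding vectors $u_j$ vanish on $S\cup T$. In both cases $a*(\tilde\varepsilon+\hat z)$ equals $X'$ on $S$ and $X$ on $T$, so its restriction to $S\cup T$ has the product law. It remains to bound the total variation distance between the laws of $\tilde\varepsilon+\hat z$ and $\tilde\varepsilon$.

Fix marks for which all sites of $I$ are transferable, and let $\Gamma$ be the set of marked sites within distance $r/8$ of $I$. Then $|\Gamma|\le C|S|r^N$. Condition on all coordinates of $(\varepsilon,\varepsilon')$ other than $\xi=\tilde\varepsilon_\Gamma$, which is uniform on a cube $\mathcal Q$.

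The vector $\hat z$ is supported in $\Gamma$ and has the form $H\xi+y$, where $H$ depends on the marks and $y$ on the conditioning variables. For some $\delta\le Ce^{-cr}$, the absolute row sums of $H$ are at most $\delta$, and $E(|y_i|^s\mid\text{marks})\le\delta$ for all $i$.

The vector $\xi+H\xi+y$ is uniform on a parallelepiped $\mathcal Q'$, whose volume is at least $(1-\delta)^{|\Gamma|}\operatorname{vol}\mathcal Q$. It falls outside $\mathcal Q$ with conditional probability at most $C\sum_{i\in\Gamma}(\delta+|y_i|^s)$. The conditional total variation distance is therefore
$$1-\frac{\operatorname{vol}(\mathcal Q\cap\mathcal Q')}{\max(\operatorname{vol}\mathcal Q,\operatorname{vol}\mathcal Q')}\le|\Gamma|\delta+C\sum_{i\in\Gamma}(\delta+|y_i|^s).$$
Its expectation is at most $C|S|e^{-cr}$, which completes the proof. □
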